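# Limits of Group Pressure: Sharp Consensus Times under Independent Polls

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the group pressure model of Zabarianska and Proskurnikov [1], one public opinion brings any averaging dynamics to consensus at a rate independent of the group size. We determine what remains of this guarantee when $m$ media run independent, uniformly random polls of $k$ agents, and each agent gives a fixed weight $p\in(0,1)$ to one medium. We find the worst case, over opinion-dependent averaging weights, of the time needed to halve the expected range of scalar opinions. If self-weights are at least $\delta\in[0,1)$, and $k\ge2$ or $\delta>0$, this time has order $(\ln m)^{1/\alpha-1}$, where $((1-p)\delta)^\alpha+k(p/k)^\alpha=1$. For $k=1$ and $\delta=0$ it has order $m^{\log_2(1/p)}$, and it rises to $\exp\big((\pi+o(1))\sqrt{m\ln(1/p)/2}\big)$ if the weights may also react to the current polls. The lower bounds come from explicit dynamics in which each half of the group follows an extreme agent.

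## I. Introduction

Many models of opinion formation rest on repeated averaging [2]. When the weights depend on the opinions, as under bounded confidence [3], [4], averaging need not produce agreement. With unequal confidence radii it need not even converge [5].

Conformity works against such disagreement. Cheng and Yu [6] let bounded confidence agents mix their local average with the mean opinion of the group. Zabarianska and Proskurnikov [1] showed that neither ingredient is essential. For arbitrary averaging weights, and any common public opinion in the convex hull of the opinions, conformity levels of at least $p$ shrink the diameter by the factor $1-p$ at every step. A poll of one random person thus gives the same guarantee as a census. Groups that receive different public opinions from different media are left in [1] as an open problem.

Several neighboring models have been studied. In [7], two media hold fixed, opposite opinions. Randomized averaging with prescribed weights is analyzed in [8], [9]. Closest to our setting is [8], where a node mixes its value with the mean of $k$ random neighbors, and the convergence time hardly depends on $k$. The median rule of [10] uses random samples and tolerates an adversary who alters a limited number of agents per round. We know of no earlier bounds for independent polls combined with arbitrary nonlinear averaging by all agents.

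We take the mildest form of the problem in [1]: all media are unbiased and sample the same population, but they do so independently. We obtain three results on the worst case over the averaging weights, with a fixed common conformity level.

**First**, the consensus time is unbounded in the number $m$ of media for every fixed poll size $k$. In particular, the size-independent estimate of [1] fails if each agent has its own poll. When $k\ge2$ or self-weights are bounded away from zero, the time grows as a power of $\ln m$, and we find this power.

**Second**, polls of one person are far weaker when self-weights may vanish. The time is then polynomial in $m$, or exponential in $\sqrt m$ if the weights can react to the current polls. We find the exponent in both cases.

**Third**, with unrestricted self-weights, a bound independent of $m$ is restored exactly when $k$ is at least a fixed positive power of $\ln m$.

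Section II defines the model. Section III states, discusses and proves the results. Section IV evaluates the exponents, and Section V lists open questions.

## II. Opinion Dynamics with Several Polls

**1) Agents and media.** The agents $\mathcal V=\{1,\dots,n\}$ hold opinions $\xi^i(t)\in\mathbb R$ at times $t=0,1,\dots$, and $\Xi(t)$ is the vector of all opinions. Vector opinions are treated in Section III-A. Write
$$M(t)=\max_i\xi^i(t),\qquad L(t)=\min_i\xi^i(t),\qquad R(t)=M(t)-L(t).$$
The group is partitioned into $m\ge2$ fixed nonempty audiences $\mathcal V_1,\dots,\mathcal V_m$, and $g(i)$ is the medium followed by agent $i$. The group is *balanced* if $n$ is even and all audiences have equal size.

**2) Public opinions.** At time $t$, medium $a$ selects a set $S_a(t)$ of $k\le n$ respondents and publishes
$$y^a(t)=\frac1k\sum_{j\in S_a(t)}\xi^j(t).$$

*Assumption 1.* The sets $S_a(t)$ are uniformly random $k$-subsets of $\mathcal V$, independent over all $a$ and $t$.

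Let $\mathcal F_t$ be the $\sigma$-field generated by the polls taken before time $t$.

**3) Underlying dynamics.** Each agent computes a local average
$$\eta^i(t)=\sum_jw_{ij}(t)\xi^j(t),\qquad w_{ij}(t)\ge0,\quad\sum_jw_{ij}(t)=1,\quad w_{ii}(t)\ge\delta.$$
Here $\delta\in[0,1)$ is fixed, so $\delta=0$ imposes no restriction. The weights are *opinion-dependent* if $w_{ij}(t)$ is $\mathcal F_t$-measurable. This class includes all weights of the form $w_{ij}(t,\Xi(t))$, as in [1]. They are *poll-dependent* if $w_{ij}(t)$ is $\mathcal F_{t+1}$-measurable, so that agents may read today's polls before choosing whom to trust.

**4) Opinion formation model.** For a conformity level $p\in(0,1)$,
$$\xi^i(t+1)=p\,y^{g(i)}(t)+(1-p)\eta^i(t).\tag{1}$$

### A special case from [1]

With a single medium, (1) is the model of [1] with the polls used in its simulations. Theorem 1 of [1] then gives $R(t)\le(1-p)^tR(0)$ for both classes of weights and all $n$, $k$, $\delta$.

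### Two polarizing rules

In a balanced group, start half of the agents at $0$ and half at $1$. At time $t$ choose a camp $\mathcal C(t)$ of $n/2$ agents and put
$$\eta^i(t)=\begin{cases}\delta\xi^i(t)+(1-\delta)M(t),&i\in\mathcal C(t),\\ \delta\xi^i(t)+(1-\delta)L(t),&i\notin\mathcal C(t).\end{cases}\tag{2}$$
Under the *opinion rule*, the camp consists of the agents with the largest opinions $\xi^i(t)$. Under the *poll rule*, it consists of those who receive the largest values $y^{g(i)}(t)$. Ties are broken in any fixed way. Both rules are time-invariant, and each agent listens to at most one peer.

## III. Consensus Delayed by Independent Polls

*Definition 1.* Fix $m,k,p,\delta$ and a class of weights. Let $\rho(t)$ be the supremum of $\mathbb ER(t)$ over all group sizes, audiences, initial opinions with $R(0)=1$, and weights in the class. The *worst-case consensus time* is $T(\varepsilon)=\min\{t:\rho(t)\le\varepsilon\}$.

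We write $A\asymp B$ if $A/B$ lies between two positive constants that depend only on $k,p,\delta$.

**Theorem 1.** Let Assumption 1 hold, $m\ge2$ and $0<\varepsilon\le1/2$.

(i) Suppose that $k\ge2$ or $\delta>0$, and let $\alpha\in(0,1)$ be the unique root of
$$\big((1-p)\delta\big)^\alpha+k\,(p/k)^\alpha=1.\tag{3}$$
For both classes of weights,
$$T(\varepsilon)\asymp(\ln m)^{1/\alpha-1}\ln(1/\varepsilon).$$

(ii) If $k=1$, $\delta=0$ and the weights are opinion-dependent, then
$$T(\varepsilon)\asymp m^{\log_2(1/p)}\ln(1/\varepsilon).$$

(iii) If $k=1$, $\delta=0$ and the weights are poll-dependent, then, as $m\to\infty$ with $p$ fixed and uniformly in $\varepsilon$,
$$T(\varepsilon)=\exp\Big((\pi+o(1))\sqrt{\tfrac m2\ln\tfrac1p}\Big)\ln(1/\varepsilon).$$

The lower bounds are attained in every balanced group, by the opinion rule in (i) and (ii) and by the poll rule in (iii).

**Corollary 1.** For $\delta=0$, $k\ge2$ and either class of weights,
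$$T(\varepsilon)\asymp(\ln m)^{\log_k(1/p)}\ln(1/\varepsilon),$$
with constants that depend on $p$ only. Hence, for $\delta=0$, fixed $p$ and $k=k(m)$, the time $T(1/2)$ stays bounded as $m\to\infty$ if and only if $k\ge(\ln m)^c$ for some $c>0$ and all large $m$.

Two situations remain close to the single-medium case.

**Proposition 1.** Let Assumption 1 hold and $R(0)=1$.

(a) For both classes of weights, $\mathbb ER(t)\le\big(1-p+p\sqrt{2\ln m/k}\big)^t$.

(b) If the weights $w_{ij}(t)$ are deterministic functions of time, then $\mathbb ER(t)\le(1+mt/\lambda_*)\lambda_*^t$, where $\lambda_*=\sqrt{(1-p)^2+p^2/k}<1$.

### A. Discussion

**First**, the slowdown needs both several polls and nonlinear averaging. With one medium there is no slowdown. With deterministic weights, Proposition 1(b) gives a time $O(\ln m+\ln(1/\varepsilon))$, so the asymptotic rate does not deteriorate with $m$. In Theorem 1, by contrast, the growing factor multiplies $\ln(1/\varepsilon)$.

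**Second**, the exponents have a simple explanation. An opinion stays near the maximum if the respondents behind it, their own respondents, and so on, all belong to the upper camp. Among $m$ media, one can find such a tree with about $\ln m$ nodes. The weight left at its leaves is the contraction per step. For $k=1$ and $\delta=0$ the tree is a path, and is therefore much deeper. This reasoning follows the branching tree heuristic for small-value probabilities [11]. Statement (iii) is governed by rapid extinction in the Wright–Fisher chain. Its genealogy is classical [12], and its large deviations in the arcsine coordinate were studied by Papangelou [13]. We prove the estimates that we need.

**Third**, the upper bounds extend in two ways. For opinions in $\mathbb R^d$, each coordinate is a scalar system of the same class, and the diameter is at most the sum of the coordinate ranges. So the expected diameter shrinks by the factor $\varepsilon$ within time $T(\varepsilon/d)$. Also, if $\delta=0$, unequal and time-varying levels $p_i(t)\in[p,1]$ are a special case of poll-dependent weights, because the excess weight on $y^{g(i)}$ can be moved into $\eta^i$.

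### B. Proofs of Theorem 1, Corollary 1 and Proposition 1

**Step 1: two recurrences.** Normalize $L(0)=0$ and $M(0)=1$, and put $\Xi(t)=\Xi(0)$ for $t<0$. Write
$$r(t)=\mathbb ER(t),\qquad q=(1-p)\delta,\qquad b=(1-p)(1-\delta),\qquad D(t)=\max_ay^a(t)-\min_ay^a(t).$$
Then $q+b+p=1$, and
$$\xi^i(t+1)=q\xi^i(t)+b\zeta^i(t)+p\,y^{g(i)}(t)\quad\text{with }\zeta^i(t)\in[L(t),M(t)].\tag{4}$$
Thus $M$ is non-increasing, $L$ is non-decreasing, and
$$r(t+1)\le(1-p)r(t)+p\,\mathbb ED(t).\tag{5}$$
Conditioning on $\mathcal F_t$ and restarting gives $\rho(t+s)\le\rho(t)\rho(s)$. In particular, $T(\varepsilon)\le T(1/2)\lceil\log_2(1/\varepsilon)\rceil$.

**Lemma 1.** Let $\Delta>0$, $c_1,\dots,c_H\ge0$ and $\sum_s sc_s\le C$. Suppose that
$$\mathbb ED(t)\le r(t)-\Delta+\sum_{s=1}^Hc_s\big(r(t-s)-r(t)\big)$$
whenever $t\ge H$ and $r(t)>1/2$. Then $r(t)\le1/2$ for all $t\ge H+(C+1/p)/\Delta$.

*Proof.* Let $t_1\ge H$ and $r(t_1)>1/2$. By (5), for $H\le t\le t_1$,
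$$p\Delta\le r(t)-r(t+1)+p\sum_sc_s\big(r(t-s)-r(t)\big).$$
The sum of $r(t-s)-r(t)$ over these $t$ telescopes and is at most $s$. Hence $(t_1-H+1)p\Delta\le1+pC$. ∎

**Lemma 2.** Let $H\ge1$ and $4\gamma H\le1$. If $r(t-1)-r(t)\le\gamma\,r(t-H)$ for all $t\ge1$, then $r(t)\ge e^{-4\gamma t}$. Consequently $T(\varepsilon)\ge\ln(1/\varepsilon)/(4\gamma)$.

*Proof.* We show by induction that $r(t)\ge(1-2\gamma)r(t-1)$, which is clear for $t\le0$. If it holds before time $t$, then
$$r(t-1)\ge(1-2\gamma)^{H-1}r(t-H)\ge r(t-H)/2,$$
and the hypothesis gives it at time $t$. Finally, $1-2\gamma\ge e^{-4\gamma}$. ∎

Under the opinion rule, some agent has $\eta^i=M$ and some agent has $\eta^j=L$. All polls have the same conditional mean, so
$$r(t)\ge(1-p)^t.\tag{6}$$
It therefore suffices to prove the lower bounds for large $m$. Both rules are symmetric under reflection up to tie-breaking, which our arguments never use. Every bound on the decrease of $M$ thus also bounds the increase of $L$.

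**Step 2: a weighted tree.** Assume $k\ge2$ or $\delta>0$. The left side of (3) decreases strictly in $\alpha$. It tends to a value at least $2$ as $\alpha\downarrow0$, and equals $1-b<1$ at $\alpha=1$. So the root exists and is unique.

For $\Lambda>1$, grow a tree from a root of weight $1$. A node $v$ of weight $\omega_v>1/\Lambda$ is internal. It has $k$ *poll children* of weight $\omega_vp/k$ and, if $q>0$, a *self-child* of weight $\omega_vq$. All other nodes are leaves.

Let $|v|$ be the depth of $v$, $H$ the height, $N$ the number of nodes and $\sigma$ the total weight of the leaves. The children of $v$ have total weight $(1-b)\omega_v$. Hence
$$\sigma+b\sum_{v\text{ internal}}\omega_v=1,\qquad\sum_{|v|=s}\omega_v\le(1-b)^s.\tag{7}$$
Let $\mu$ be the smallest positive number among $q$ and $p/k$. Leaf weights lie in $(\mu/\Lambda,1/\Lambda]$, and by (3) their $\alpha$-th powers sum to $1$. Every internal node has at least two children. Therefore
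$$(\mu/\Lambda)^{1-\alpha}\le\sigma\le\Lambda^{\alpha-1},\qquad N\le2(\Lambda/\mu)^\alpha,\qquad H=O(1+\ln\Lambda).\tag{8}$$

**Step 3: the upper bound in (i), and Proposition 1(a).** Allow poll-dependent weights, and define
$$F_t(\lambda)=\frac1n\sum_ie^{\lambda\xi^i(t)},\qquad K_t(\lambda)=\mathbb E\big[\ln F_t(\lambda)+\ln F_t(-\lambda)\big].$$
Since $R(t)\le1$, Hoeffding's lemma [14] gives $K_t(\lambda)\le\lambda^2/4$. By Maclaurin's inequality, the average product over $k$-subsets of $n$ positive numbers is at most the $k$-th power of their mean. So for all real $\lambda$,
$$\mathbb E[e^{\lambda y^a(t)}\mid\mathcal F_t]\le F_t(\lambda/k)^k.\tag{9}$$
For $\lambda>0$, (4) and (9) yield
$$\mathbb E[F_{t+1}(\lambda)\mid\mathcal F_t]\le e^{\lambda bM(t)}F_t(q\lambda)F_t(p\lambda/k)^k.$$
The same holds with $-\lambda$ and $L(t)$ in place of $\lambda$ and $M(t)$. Taking logarithms and using Jensen's inequality,
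$$K_{t+1}(\lambda)\le b\lambda\,r(t)+K_t(q\lambda)+kK_t(p\lambda/k).\tag{10}$$
Next, $e^{k\Lambda\max_ay^a}\le\sum_ae^{k\Lambda y^a}$, and similarly for the minimum. By (9) and Jensen's inequality, for every $\Lambda>0$,
$$\mathbb ED(t)\le\frac{K_t(\Lambda)}\Lambda+\frac{2\ln m}{k\Lambda}.\tag{11}$$
At $t=0$, the choice $\Lambda=\sqrt{8\ln m/k}$ gives $\mathbb ED(0)\le\sqrt{2\ln m/k}$. With (5) and submultiplicativity, this proves Proposition 1(a).

Now let $\Lambda>1$ and $t\ge H$. Expand $K_t(\Lambda)$ by (10) along the tree, so that node $v$ carries $K_{t-|v|}(\Lambda\omega_v)$. At a leaf, $\Lambda\omega_v\le1$, and this term is at most $\Lambda\omega_v/4$. Thus
$$\frac{K_t(\Lambda)}\Lambda\le\sum_{s=1}^Hc_sr(t-s)+\frac\sigma4,\qquad c_s=b\sum_{\substack{v\text{ internal}\\|v|=s-1}}\omega_v.$$
By (7), $\sum_sc_s=1-\sigma$ and $\sum_ssc_s\le1/b$. If $16\ln m\le k\Lambda\sigma$, the last term of (11) is at most $\sigma/8$. Since $\sigma r(t)>\sigma/2$ when $r(t)>1/2$, Lemma 1 applies with $\Delta=\sigma/8$. We have shown that
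$$16\ln m\le k\Lambda\sigma\quad\Longrightarrow\quad T(1/2)\le H+1+\frac8\sigma\Big(\frac1b+\frac1p\Big).\tag{12}$$
Take $\Lambda^\alpha=16\mu^{\alpha-1}\ln m$. By (8), the premise holds and $T(1/2)=O(\Lambda^{1-\alpha})=O((\ln m)^{1/\alpha-1})$.

**Step 4: the lower bound in (i).** We claim that, under the opinion rule, if $2(k+2)N\le\ln m$, then for all $t\ge1$
$$r(t-1)-r(t)\le\gamma\,r(t-H),\qquad\gamma=2\sigma+2Ne^{-\sqrt m/4}.\tag{13}$$

Fix $t$, put $\bar R=R(t-H)$, and condition on $\mathcal F_{\max(t-H,0)}$. For a node $v$, let $N_v$ be the size of its subtree, and let $\omega_v\sigma_v$ be the total weight of the leaves in that subtree. Define
$$t_v=t-|v|,\qquad x_v=2^{-(k+2)N_v},\qquad U_v=\{i:\xi^i(t_v)\ge M(t_v)-\sigma_v\bar R\}.$$
The assumption on $N$ gives $x_v\ge m^{-1/2}$ and $2k\le\sqrt m$. Call $v$ *good* if $|U_v|\ge x_vn$. Leaves are good, since $\sigma_v=1$ and so $U_v=\mathcal V$. Nodes with $t_v\le0$ are good, since half of the agents start at the maximum.

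Let $v$ be any other node, with self-child $v'$ and a poll child $v''$. If $q=0$, read $U_{v'}=\mathcal V$ and $x_{v'}=1$. The $k$ poll children have identical subtrees, so
$$\sigma_v=q\sigma_{v'}+p\sigma_{v''},\qquad x_v=2^{-k-2}x_{v'}x_{v''}^k.$$
Let $G_v$ be the set of $i\in\mathcal C(t_v-1)\cap U_{v'}$ with $S_{g(i)}(t_v-1)\subseteq U_{v''}$. By (1) and (2),
$$\xi^i(t_v)\ge M(t_v-1)-\sigma_v\bar R\quad\text{for }i\in G_v.\tag{14}$$
In particular, $G_v\subseteq U_v$.

Condition further on $\mathcal F_{t_v-1}$, which determines the camp and the sets $U_{v'}$, $U_{v''}$. Suppose that the children of $v$ are good. Both $\mathcal C(t_v-1)$ and $U_{v'}$ consist of agents with the largest opinions, so one contains the other. Their intersection therefore has at least $x_{v'}n/2$ members. Since $x_{v''}n\ge\sqrt m\ge2k$, each poll lies in $U_{v''}$ with probability at least $(x_{v''}/2)^k$.

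The audiences are equal, so $m|G_v|/n$ is a sum of $m$ independent $[0,1]$-valued variables, with total mean at least $2mx_v$. Chernoff's bound says that such a sum falls below half of its mean $E$ with probability at most $e^{-E/8}$. Thus $|G_v|<x_vn$ has probability at most $e^{-\sqrt m/4}$.

By a union bound and induction from the leaves, $G_{\rm root}\ne\emptyset$ except with probability at most $Ne^{-\sqrt m/4}$. When $G_{\rm root}\ne\emptyset$, (14) gives $M(t-1)-M(t)\le\sigma\bar R$. In all cases $M(t-1)-M(t)\le\bar R$. Adding the same estimate for $L$ and taking expectations proves (13).

For large $m$, take $\Lambda=\mu\big(\ln m/(4k+8)\big)^{1/\alpha}$. By (8), the assumption on $N$ holds, $\gamma=O((\ln m)^{1-1/\alpha})$ and $H=O(\ln\ln m)$. Lemma 2 completes the proof of (i).

**Step 5: Corollary 1.** Let $\delta=0$ and $k\ge2$. For $\Lambda=(k/p)^H$, the tree is the complete $k$-ary tree of height $H$, with $\sigma=p^H$ and $N\le2k^H$. Put $h=\log_k\ln m$, so that $p^{-h}=(\ln m)^{\log_k(1/p)}$.

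For the upper bound, take $H=\lceil\log_k(16\ln m)\rceil\le h+5$ in (12).

For the lower bound, take $H=\lfloor h\rfloor-4$. If $H$ is below a threshold depending only on $p$, use (6). Otherwise,
$$2(k+2)N\le8k^{H+1}\le\ln m.$$
Since $N\le\ln m$ and $2^H\le\ln m$, a large enough threshold ensures $Ne^{-\sqrt m/4}\le p^H$ and $16Hp^H\le1$. Then (13) and Lemma 2 apply with $\gamma=4p^H$.

All constants here depend only on $p$. The last assertion of the corollary follows, since $p^{-h}$ is bounded exactly when $h$ is bounded above, and $k=1$ gives an unbounded time by (ii), proved next.

**Step 6: the upper bound in (ii).** In Steps 6–9, $k=1$ and $\delta=0$. Let $J_a(t)$ be the respondent of medium $a$. In this step the weights are opinion-dependent.

Put $H=\lceil\log_2(4m)\rceil$ and fix $t\ge H$. The *lineage* of medium $a$ is given by $i_1=J_a(t)$ and $i_{s+1}=J_{g(i_s)}(t-s)$. Iterating (1),
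$$y^a(t)=\sum_{s=1}^H(1-p)p^{s-1}\eta^{i_s}(t-s)+p^H\xi^{i_{H+1}}(t-H).\tag{15}$$
Call agent $i$ *high* at time $s$ if $\eta^i(s)\ge(M(s)+L(s))/2$, and *low* otherwise. This is determined by $\mathcal F_s$. A lineage is high if $i_s$ is high at time $t-s$ for every $s\le H$. Low lineages are defined likewise.

Let $I_1$ be the set of agents high at time $t-H$. Let $I_{j+1}$ consist of the agents high at time $t-H+j$ whose medium polls a member of $I_j$ at that time. A lineage is high exactly when $i_1\in I_H$. Put $u_j=|I_j|/n$, and define $u'_j$ in the same way for low agents.

Given $\mathcal F_{t-H+j}$, the means of $u_{j+1}$ and $u'_{j+1}$ are $fu_j$ and $(1-f)u'_j$, where $f$ is the current fraction of high agents. By the Cauchy–Schwarz inequality,
$$\mathbb E\sqrt{u_{j+1}u'_{j+1}}\le\tfrac12\,\mathbb E\sqrt{u_ju'_j}.$$
Also $\sqrt{u_1u_1'}\le1/2$. So a high lineage and a low lineage both exist with probability at most
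$$m\,\mathbb E\min(u_H,u'_H)\le m2^{-H}\le1/4.$$

Suppose that no lineage is high. Then every sum (15) contains a term with $\eta^{i_s}(t-s)\le M(t-s)-R(t)/2$, and its coefficient is at least $(1-p)p^{H-1}$. The case with no low lineage is symmetric. Since $R(t)\le1$, we obtain
$$\mathbb ED(t)\le\sum_{s=1}^H(1-p)p^{s-1}r(t-s)+p^Hr(t-H)-\tfrac12(1-p)p^{H-1}\big(r(t)-\tfrac14\big).$$
Lemma 1 applies with $C=1/(1-p)$ and $\Delta=(1-p)p^{H-1}/8$. Hence $T(1/2)=O(p^{-H})=O(m^{\log_2(1/p)})$.

**Step 7: the lower bound in (ii).** The first part of this step covers both polarizing rules. Fix $t\ge1$ and $H\ge1$, put $\bar R=R(t-H)$, and condition on $\mathcal F_{\max(t-H,0)}$. For a fixed $s\le H$ and $j=1,\dots,s$, define
$$t_j=t-s+j,\qquad U_j=\{i:\xi^i(t_j)\ge M(t_j-1)-p^j\bar R\},\qquad X_j=|U_j|/n.$$
Let $j_0=\max(1,s-t)$. Then $X_{j_0}\ge1/2$. Indeed, if $s\le t$ then $U_1\supseteq\mathcal C(t-s)$, and otherwise $t_{j_0}=0$. For $j_0\le j<s$, (1) and (2) give
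$$i\in\mathcal C(t_j)\ \text{ and }\ J_{g(i)}(t_j)\in U_j\quad\Longrightarrow\quad i\in U_{j+1}.\tag{16}$$
If $X_s>0$, then $M(t-1)-M(t)\le p^s\bar R$. This always holds for $s=1$. So if $\mathbb P(X_s=0)\le e_s$ for deterministic numbers $e_s$ independent of $t$, then
$$r(t-1)-r(t)\le\gamma\,r(t-H),\qquad\gamma=2p^H+2\sum_{s=2}^Hp^{s-1}e_s.\tag{17}$$

Now use the opinion rule. By (16), $mX_{j+1}\ge\sum_az_aB_a$, where $z_a=|\mathcal C(t_j)\cap\mathcal V_a|/|\mathcal V_a|$ and $B_a$ indicates that $J_a(t_j)\in U_j$. Here $\sum_az_a=m/2$. Given $\mathcal F_{t_j}$, the $z_a$ are fixed and the $B_a$ are independent Bernoulli variables with mean $X_j$. Since $1-e^{-\lambda z}\ge z(1-e^{-\lambda})$ for $z\in[0,1]$,
$$\mathbb E[e^{-\lambda mX_{j+1}}\mid\mathcal F_{t_j}]\le\exp\Big(-\frac{1-e^{-\lambda}}2\,mX_j\Big),\qquad0<\lambda\le\infty,$$
where $\lambda=\infty$ is understood as a limit. Put $\lambda_0=\infty$ and $\lambda_{l+1}=(1-e^{-\lambda_l})/2$. Then $1/\lambda_{l+1}\le2/\lambda_l+2$, so $1/\lambda_l\le2^{l+1}-2$. At most $s-1$ iterations lead from $X_s$ back to $X_{j_0}$, and we may take $e_s=\exp(-m2^{-s-1})$.

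With $H=\lceil\log_2m\rceil$ and $s=H-l$ in (17),
$$\gamma\le2p^H+2p^{H-1}\sum_{l\ge0}p^{-l}\exp(-2^{l-2})=O(m^{-\log_2(1/p)}).$$
Since $\gamma H\to0$, Lemma 2 completes the proof of (ii).

**Step 8: the lower bound in (iii).** Put $\theta_*=\sqrt{2\ln(1/p)}$. For $\chi\in(0,1/4)$ and $\theta>0$, define on $[0,1]$
$$\phi(x)=\int_0^x\frac{du}{\sqrt{\max\{u(1-u),\chi(1-\chi)\}}},\qquad\Phi(x)=e^{-\theta\sqrt m\,\phi(x)}.$$
The function $\phi$ is increasing and $C^1$, and $\phi(1/2)\uparrow\pi/2$ as $\chi\downarrow0$. The function $\psi(x)=x(1-x)\phi'(x)^2$ is at most $1$, and equals $1$ on $[\chi,1-\chi]$.

**Lemma 3.** Let $mY$ have the binomial distribution $\mathrm{Bin}(m,x)$. For fixed $\chi$ and $\theta$, as $m\to\infty$,
$$\mathbb E\Phi(Y)/\Phi(x)\to e^{\theta^2\psi(x)/2}\quad\text{uniformly in }x\in[0,1].$$

*Proof.* By compactness, it suffices to consider parameters $x_m\to x$. The central limit theorem and the mean value theorem show that $Z_m=\sqrt m\,(\phi(Y)-\phi(x_m))$ converges in law to $N(0,\psi(x))$. For $x\in\{0,1\}$ this holds because the variance of $\sqrt m\,Y$ tends to zero. Since $\phi$ is Lipschitz, Hoeffding's inequality gives $Z_m$ uniformly sub-Gaussian tails. Hence $e^{-\theta Z_m}$ is uniformly integrable, and its mean converges. ∎

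Use the poll rule and the notation of Step 7. Given $\mathcal F_{t_j}$, the number $B$ of media that poll a member of $U_j$ has law $\mathrm{Bin}(m,X_j)$. These media publish strictly larger values than all others, so their audiences enter the camp first. By (16),
$$X_{j+1}\ge\min(1/2,B/m).$$
Take $\theta<\theta_*$ and $\kappa\in(e^{\theta^2/2},1/p)$. For large $m$, Lemma 3 gives
$$\mathbb E[\Phi(X_{j+1})\mid\mathcal F_{t_j}]\le\Phi(1/2)+\kappa\Phi(X_j).$$
Since $\Phi(0)=1$ and $\Phi(X_{j_0})\le\Phi(1/2)$, we may take $e_s=s\kappa^{s-1}\Phi(1/2)$.

Set $H=m$ in (17). As $p\kappa<1$, we get $\gamma=O(e^{-\theta\phi(1/2)\sqrt m})$, and Lemma 2 applies for large $m$. Let $\theta\uparrow\theta_*$ and $\chi\downarrow0$. The coefficient of $\sqrt m$ tends to $\pi\theta_*/2=\pi\sqrt{\ln(1/p)/2}$, as required.

**Step 9: the upper bound in (iii).** Consider the Wright–Fisher chain $mY_{t+1}\sim\mathrm{Bin}(m,Y_t)$. Let $\tau\le\infty$ be its hitting time of $0$, and put $f_s(x)=\mathbb P_x(\tau\le s)$. We first show that
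$$G:=\mathbb E_{1/2}\,p^\tau\ge\exp\big(-(\pi\theta_*/2+o(1))\sqrt m\big).\tag{18}$$

Realize the chain by generations of $m$ individuals. Those of generation $1$ are marked independently with probability $x$. Each later individual copies a uniformly chosen parent from the previous generation. If generation $s$ has $A_s$ ancestors in generation $1$, then
$$f_s(x)=\mathbb E(1-x)^{A_s}.\tag{19}$$
In particular, $f_s$ is convex and decreasing.

By Bonferroni's inequality, the expected number of distinct parents of $l\le m$ individuals is at most
$$l-\frac1m\binom l2+\frac1{m^2}\binom l3\le l-\frac{l(l-1)}{3m}.$$
So $\ell_s=\mathbb EA_s-1$ satisfies $\ell_{s+1}\le\ell_s-\ell_s^2/(3m)$. With $\ell_1=m-1$, this gives $\ell_s\le3m/s$. Take $s=\lceil\sqrt{\chi m}\rceil$. By (19) and Jensen's inequality, for $x<\chi$,
$$\mathbb E_xp^\tau\ge p^s(1-\chi)^{1+3m/s}\ge e^{-C_p(1+\sqrt{\chi m})},\tag{20}$$
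where $C_p$ depends only on $p$.

Next take $\theta>\theta_*$, start the chain at $1/2$, and let $\tau'$ be its exit time from $[\chi,1-\chi]$. For large $m$, Lemma 3 shows that $p^t\Phi(Y_t)$, stopped at $\tau'$, is a bounded submartingale. Therefore
$$\Phi(1/2)\le\mathbb E[p^{\tau'};Y_{\tau'}<\chi]+\Phi(1-\chi).$$
For large $m$ the last term is at most $\Phi(1/2)/2$. The strong Markov property and (20) give
$$G\ge\tfrac12e^{-\pi\theta\sqrt m/2}\,e^{-C_p(1+\sqrt{\chi m})}.$$
Letting $\theta\downarrow\theta_*$ and $\chi\downarrow0$ proves (18).

Return to (1), with arbitrary audiences and poll-dependent weights. After a reflection if necessary, at most half of the initial opinions exceed $1/2$. Mark the agents who hold them. At time $t+1$, mark exactly those agents whose medium polled a marked agent at time $t$. By induction, an agent unmarked at time $t$ has $\xi^i(t)\le1-p^t/2$.

If the marked fraction is $x$, the next one is $\sum_a|\mathcal V_a|B_a/n$, where the $B_a$ are independent Bernoulli variables with mean $x$. Given $\sum_aB_a$, its conditional mean is $\sum_aB_a/m$. Convexity of $f_s$ therefore gives
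$$\mathbb Ef_s\Big(\sum_a|\mathcal V_a|B_a/n\Big)\ge\mathbb Ef_s\Big(\sum_aB_a/m\Big)=f_{s+1}(x).$$
The marks vanish in one step with probability $(1-x)^m=f_1(x)$. By induction, they vanish within $s$ steps with probability at least $f_s(x)$, and initially $x\le1/2$. Hence $r(m)\le1-p^sf_s(1/2)/2$ for every $1\le s\le m$.

Since $G\le\sum_{s=1}^mp^sf_s(1/2)+p^m$, it follows that
$$\rho(m)\le1-\frac{G-p^m}{2m}.$$
Submultiplicativity and (18) finish the proof of Theorem 1. ∎

**Step 10: Proposition 1(b).** Let $V(t)=\max_{i,j}\mathbb E(\xi^i(t)-\xi^j(t))^2$. For deterministic weights, Jensen's inequality gives $\mathbb E(\eta^i-\eta^j)^2\le V(t)$.

Given $\mathcal F_t$, the difference of two polls has mean zero, and its variance is at most $\frac1{kn^2}\sum_{i,j}(\xi^i-\xi^j)^2$. So $\mathbb E(y^a-y^{a'})^2\le V(t)/k$, and (1) gives $V(t+1)\le\lambda_*^2V(t)$. Summing over pairs of media, $\mathbb ED(t)\le m\lambda_*^t$. Insert this into (5) and use $1-p\le\lambda_*$. ∎

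## IV. Numerical Examples

The table evaluates the growth of $T(1/2)$ in $m$ for $\delta=0$, at two conformity levels used in [1]. The entries come from Theorem 1, with exponents rounded, and not from simulation.

| Polls and weights | $p=0.5$ | $p=0.05$ |
|---|---|---|
| $k=100$, either class | $(\ln m)^{0.15}$ | $(\ln m)^{0.65}$ |
| $k=20$, either class | $(\ln m)^{0.23}$ | $\ln m$ |
| $k=2$, either class | $\ln m$ | $(\ln m)^{4.32}$ |
| $k=1$, opinion-dependent | $m$ | $m^{4.32}$ |
| $k=1$, poll-dependent | $e^{(1.85+o(1))\sqrt m}$ | $e^{(3.84+o(1))\sqrt m}$ |

Self-weights have an effect similar to that of a second respondent. For $k=1$ and $p=\delta=1/2$, equation (3) reads $4^{-\alpha}+2^{-\alpha}=1$, and the time is about $(\ln m)^{0.44}$ for both classes.

## V. Conclusions

The size-independent rate of [1] depends on the agents sharing one public opinion. With independent polls of fixed size, the worst-case consensus time grows with the number of media, and Theorem 1 gives its growth in every regime of $k$ and $\delta$.

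Our lower bounds concern worst-case averaging. They do not show that the Hegselmann–Krause dynamics slows down in the same way, and its consensus time under independent polls is not determined here. Other open questions are the leading constants in (i) and (ii), and the effect of media whose samples overlap or favor their own audience.
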